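\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath}

\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\cJ{\mathcal{J}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hfill$\Box$\bigskip}

\begin{document}

\title{Constrained Discounted Control of One-Dimensional Piecewise Deterministic Markov Processes in Time Polynomial in the Number of Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the constrained discounted control of piecewise deterministic Markov processes with finitely many modes and actions, polynomial data, and one continuous variable that moves at positive speed. The control acts continuously on the speed, the jump rate and the transition measure. For any $K$, we compute a strategy that meets the constraints within $\varepsilon$ and costs at most $\varepsilon$ more than the best feasible mixture of feedbacks with $K$ switching points. The running time is polynomial in the length of the data, $K$, $\log(1/\varepsilon)$, and a bound $\Lambda$ on the ratios between rates and speeds. No nondegeneracy, irreducibility or Slater condition is needed. The computed strategy may switch more than $K$ times, and this is unavoidable unless $\mathrm P=\mathrm{NP}$. We then prove that a polynomial $K$ loses nothing in three classes of models, for which the problem over all strategies is thus solved in time polynomial in the length of the data, $\Lambda$ and $\log(1/\varepsilon)$. They include the models with finitely many post-jump locations, and capacity expansion with bounded demand and positive construction rates.
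\end{abstract}

\noindent{\small{\bf Keywords:} Piecewise Deterministic Markov Processes, Discounted Cost, Constraints, Linear Programming, Polynomial Time, Switching Points\\
{\bf AMS subject classification:} Primary 90C40; Secondary 93E20, 68Q25}

\section{Introduction}

A piecewise deterministic Markov process (PDMP) follows a flow, jumps spontaneously at a rate that depends on its position, and is forced to jump on reaching the boundary. This class is due to Davis \cite{davis84,davis93}, and capacity expansion was one of its first applications \cite{davis87}.

Costa and Dufour \cite{CD} considered the minimization of a discounted cost of a PDMP under bounds on other discounted costs, and proved that it is equivalent to an infinite dimensional linear program (LP). Their controller chooses, at each jump, one function of time out of a prescribed family. The LP becomes finite when this family and the set of post-jump locations are both finite \cite[Section 7.1]{CD}. Infinite dimensional programs for unrestricted controls were obtained later in \cite{CDP,HG}. These results leave open how the problem is to be solved: which control functions should enter a finite program, and how much work does it take to find them?

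We address this question for PDMPs with finitely many modes and actions and one continuous variable, which moves at positive speed. A jump may keep that variable, reset it, apply one fixed affine map to it, or redraw it from a density. Rates, densities and running costs are polynomials. Let $\cJ_K$ be the optimal constrained cost over mixtures of feedbacks with at most $K$ switching points, placed anywhere. Our main result, Theorem \ref{main}, is an algorithm that returns a strategy of cost at most $\cJ_K+\varepsilon$ which violates no constraint by more than $\varepsilon$. Its running time is polynomial in the length of the data, $K$, $\log(1/\varepsilon)$ and the bound $\Lambda$ of Assumption \ref{A2} on ratios of rates and speeds. The numbers of modes, actions and constraints are all part of the input. So, whenever a good strategy with few switches exists, an equally good one can be found quickly. This holds although approximating $\cJ_K$ itself is NP-hard already for $K=0$ (Remark \ref{NP}).

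There are two consequences for the problem over all strategies. Theorem \ref{poly} gives three classes in which a polynomial $K$ suffices, so that $K$ drops out of the running time. They cover, for polynomial data, the finite case of \cite{CD} with no prescribed family of controls, as well as capacity expansion with bounded demand and positive construction rates. Theorem \ref{all} concerns every feasible instance in which the affine map is unused or is the reflection of the interval. For such an instance the algorithm reaches accuracy $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ once $\varepsilon$ is small.

The guarantees that we know for constrained problems on continuous state spaces come from grids, whose size is a power of $1/\varepsilon$; see \cite{DP,Saldi} for discrete time. The closest work concerns a special case of our model, the unconstrained finite-horizon continuous-time Markov decision process (MDP). There, optimal strategies switch finitely often \cite{Miller}, and the exact reachability problem is decidable under Schanuel's conjecture \cite{MSS}. Numerical methods are given in \cite{BS,BHHK,FRSZ}. The method of order $k$ of Fearnley, Rabe, Schewe and Zhang \cite{FRSZ} uses about $\varepsilon^{-1/k}$ intervals, and their bound on the work per interval grows at least exponentially with $k$. They expect the cost to be much lower when switches are rare, which is also the idea of the adaptive steps of \cite{BS}. To our knowledge, no bound polynomial in the number of switches and in $\log(1/\varepsilon)$ had been proved, even in this special case.

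We use value iteration on piecewise polynomials. Each step may multiply the number of pieces, so the iterates have to be simplified. They cannot simply be kept within $\varepsilon$ of the value function, on which nothing is assumed. The key observation is that, after multiplication by an integrating factor, the gap between our iterate and that of \emph{any} competing feedback is monotone along the flow. If our iterate is hard to approximate on some stretch, then every competitor with few switches has fallen behind on that stretch, and by monotonicity it stays behind. From there on a coarser approximation can be afforded. This gives one short upper approximation which stays below all the competitors at once (Proposition \ref{env}).

Simplifying the iterates within a prescribed slack is the idea of relaxed dynamic programming \cite{LR}, and geometric rounding of monotone functions underlies the approximation schemes of \cite{Halman}. The difference here is that the monotone function is a gap which the algorithm never sees. Our use of the ellipsoid method to generate the columns of an LP follows \cite{GLS,KK}.

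Section \ref{form} describes the model and Section \ref{ops} its Bellman operators. Section \ref{aux} contains the approximation procedure. The main theorem is proved in Section \ref{LP}, and the bounds on $K$ in Section \ref{solv}. Section \ref{ex} gives examples. The Appendix proves the finiteness of the number of switches that is needed for Theorem \ref{all}.

\section{Notation and Problem Formulation}\label{form}

\subsection{Notation}

A function on $[0,1]$ is a piecewise polynomial if $[0,1]$ splits into finitely many intervals on each of which it is a polynomial. The endpoints lying in $(0,1)$ are its breakpoints. It is \emph{rational} if its breakpoints and coefficients are rational. The \emph{length} of an object is the number of bits needed to write it, with numbers in binary and polynomials given by the full list of their coefficients. We use freely that linear programs can be solved in polynomial time \cite{GLS}. We also use that, in polynomial time, the real roots of a rational polynomial can be isolated in intervals of prescribed rational width, and its nonnegativity on a rational interval can be decided \cite{BPR}.

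\subsection{Problem Formulation}

The state is a pair $(i,x)$, with mode $i\in\{1,\ldots,N\}$ and position $x\in(0,1]$. The points $(i,0)$ form the boundary, and the points $(i,1)$ are called entrances. For a function $V$ of the state we write $V_i(x)$ for $V(i,x)$. The action set $\UU$ is finite. Under the action $a$ the process evolves as follows.
\begin{itemize}
\item The position decreases at speed $\gamma_i(a)>0$.
\item Spontaneous jumps are governed by the kernel
\begin{align*}
\lambda QV(i,x,a)=\sum_{j=1}^N\Big[&q^0_{ij}(x,a)V_j(x)+q^\psi_{ij}(x,a)V_j(\psi(x))+q^1_{ij}(x,a)V_j(1)\\
&+\int_0^x q^-_{ij}(x,y,a)V_j(y)\,dy+\int_x^1 q^+_{ij}(x,y,a)V_j(y)\,dy\Big],
\end{align*}
where the functions $q$ are nonnegative on their domains. The jump rate $\lambda(i,x,a)$ is obtained by taking $V=1$.
\item From $(i,0)$ the process jumps to $(j,1)$ with probability $Q_{ij}(a)$.
\end{itemize}
The initial law $\nu$ is carried by the entrances. We are given a discount rate $\alpha>0$, running costs $f_l(i,x,a)$ and boundary costs $r_l(i,a)$ of arbitrary sign for $l=0,\ldots,n$, and limits $d_1,\ldots,d_n$.

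\begin{assumption}\label{A1}
The functions $q$ and $f_l$ are polynomials in $x$, or in $(x,y)$, with rational coefficients and degree at most $m$. The map $\psi:[0,1]\to[0,1]$ is affine, rational and not constant. All the other data are rational.
\end{assumption}

\begin{assumption}\label{A2}
An integer $\Lambda\ge1$ is given such that, for all $i,x,a$,
\[
\frac1\Lambda\le\frac{\alpha}{\gamma_i(a)}\le\frac{\alpha+\lambda(i,x,a)}{\gamma_i(a)}\le\Lambda .
\]
\end{assumption}

Such a $\Lambda$ always exists. Both assumptions are in force throughout. The map $\psi(x)=1-x$ describes a jump that reverses the direction of motion, as in fluid models. The map $\psi(x)=(1+x)/2$ halves the increasing quantity $1-x$.

A strategy $U$ is a $\UU$-valued process $(a_t)$ that is predictable for the filtration generated by the state process $X$ and by an independent random variable observed at time $0$. With $T_k$ the jump times, its costs are
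\[
\cD_l(U)=E^U_\nu\Big[\int_0^\infty e^{-\alpha t}f_l(X_t,a_t)\,dt+\sum_{k:\,T_k\text{ forced}}e^{-\alpha T_k}r_l(X_{T_k-},a_{T_k})\Big].
\]
The set $\cR\subset\RR^{n+1}$ of all vectors $\cD(U)$ is convex, since the initial random variable allows us to mix strategies. The value of the constrained problem is
\[
\cJ=\inf\{z_0:\ z\in\cR,\ z_l\le d_l\text{ for }l=1,\ldots,n\}.
\]

\begin{definition}
A feedback is a map $u:\{1,\ldots,N\}\times[0,1]\to\UU$ that is piecewise constant in $x$. It is used as the strategy $a_t=u(X_{t-})$. Its switching points are the breakpoints of the maps $u(i,\cdot)$, counted over all modes. Let $\cR_K$ be the closed convex hull of the vectors $\cD(u)$, where $u$ has at most $K$ switching points, and put
\[
\cJ_K=\inf\{z_0:\ z\in\cR_K,\ z_l\le d_l\text{ for }l=1,\ldots,n\}.
\]
\end{definition}

The switching points in this definition are arbitrary real numbers, and $\inf\emptyset=+\infty$.

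Let $\mu^U$ be the discounted occupation measure of state and action. It counts time in the interior and visits on the boundary, so that $\cD_l(U)$ is the integral of $f_l$ and $r_l$ against $\mu^U$. The rate $\lambda$ is bounded, and the passage from an entrance to the boundary without a spontaneous jump takes time at least $1/\max\gamma$. Hence $\sum_kE_\nu^Ue^{-\alpha T_k}$ is bounded uniformly in $U$. Between two jumps, the time spent in a set of positions of Lebesgue measure $s$ is at most $s/\min\gamma$. It follows that the measures $\mu^U$ have uniformly bounded masses and that their interior parts have uniformly bounded densities in $x$. In particular $\cR$ is bounded.

\section{Main Operators}\label{ops}

Fix $\theta\in\RR^{n+1}$ and write $\theta\cdot f=\sum_l\theta_lf_l$, and likewise $\theta\cdot r$. For $V$ bounded and measurable on $\{1,\ldots,N\}\times[0,1]$, put
\begin{align*}
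g_i^aV(x)&=\frac{\theta\cdot f(i,x,a)+\lambda QV(i,x,a)-(\alpha+\lambda(i,x,a))V_i(x)}{\gamma_i(a)}+\Lambda V_i(x),\\
b_i^aV&=\theta\cdot r(i,a)+\sum_jQ_{ij}(a)V_j(1).
\end{align*}
Both are affine in $V$, and nondecreasing in $V$ by Assumption \ref{A2}. For a feedback $u$ define
\[
T^uV(i,x)=e^{-\Lambda x}\Big[b_i^{u(i,0)}V+\int_0^xe^{\Lambda y}g_i^{u(i,y)}V(y)\,dy\Big].
\]
The operator $T$ is given by the same formula with $\min_ab_i^aV$ and $\min_ag_i^aV(y)$. Let
\[
w(x)=1+\frac{1-x}{2\Lambda^2},\qquad\|V\|=\sup_{i,x}\frac{|V_i(x)|}{w(x)}.
\]

\begin{lemma}\label{contr}
The linear part $L^u$ of $T^u$ satisfies $L^uw\le1$ and $L^uw\le w-1/(4\Lambda^2)$. The operators $T^u$ and $T$ are monotone contractions of modulus $1-1/(6\Lambda^2)$.
\end{lemma}
\begin{proof}
Put $\delta=1/(2\Lambda^2)$. The linear part of $g_i^a$ is a positive kernel of mass $\Lambda-\alpha/\gamma_i(a)\le\Lambda(1-2\delta)$. It therefore maps $w\le1+\delta$ to a function bounded by $\Lambda(1-\delta)$. Since $w(1)=1$,
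\[
L^uw\le1-\delta(1-e^{-\Lambda x})\le1-\delta x/2\le w-\delta/2 .
\]
This holds for any measurable choice of actions, and $w\le3/2$. The last assertion follows.
\end{proof}

Denote the fixed points of $T^u$ and $T$ by $V^u$ and $V^*$. They are Lipschitz in $x$, and
\begin{equation}\label{HJB}
(V_i^*)'(x)=\min_a g_i^aV^*(x)-\Lambda V^*_i(x),\qquad V_i^*(0)=\min_ab_i^aV^* .
\end{equation}
For $V$ Lipschitz in $x$, define
\[
A_V(i,x,a)=\gamma_i(a)\big[g_i^aV(x)-\Lambda V_i(x)-V_i'(x)\big]\quad(x>0),\qquad A_V(i,0,a)=b_i^aV-V_i(0).
\]

\begin{lemma}\label{dynkin}
For every strategy $U$ and every $V$ that is Lipschitz in $x$,
\begin{equation}\label{dyn}
\theta\cdot\cD(U)=\nu(V)+\int A_V\,d\mu^U .
\end{equation}
In particular $\theta\cdot\cD(u)=\nu(V^u)$. A feedback that attains the minima in (\ref{HJB}), on the boundary and for almost every $x$, minimizes $\theta\cdot\cD$ over all strategies.
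\end{lemma}
\begin{proof}
Expand $e^{-\alpha t}V(X_t)$ along the flow and at the jumps, replace the spontaneous jumps by their compensator, take expectations and let $t\to\infty$. This gives (\ref{dyn}). For the other claims, note that $A_{V^u}=0$ on the graph of $u$ and that $A_{V^*}\ge0$, with equality at the minimizing actions.
\end{proof}

\section{Auxiliary Results}\label{aux}

This section is about functions of one variable and does not involve the process. Its two lemmas are elementary routines.

\begin{lemma}\label{select}
Given rational piecewise polynomials $Y_1,\ldots,Y_s$ and a rational $\eta>0$, one can compute in polynomial time a piecewise constant index $\sigma(x)$, with rational breakpoints, such that $Y_{\sigma(x)}(x)\le\min_jY_j(x)+\eta$ for all $x$.
\end{lemma}
\begin{proof}
Work on one interval of the common partition. Enclose the roots of all the nonzero differences $Y_j-Y_k$ in rational intervals on which each difference varies by at most $\eta$. Cut at their endpoints. On each resulting interval, choose a function that is smallest at the midpoint.
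\end{proof}

In the rest of the section, $K\ge0$ and $D\ge1$ are integers and $\eta\le1\le B$ are powers of two. The function $Y$ is a rational piecewise polynomial with $|Y|\le B$ and Lipschitz constant at most $B$.

\begin{lemma}\label{test}
For a rational interval $I\subset[0,1]$ and a rational $\tau>0$, there is a test with the following properties. It runs in time polynomial in $D$ and the lengths of $Y$, $I$ and $\tau$. It succeeds whenever some polynomial of degree at most $D$ is within $\tau/4$ of $Y$ on $I$. When it succeeds, it returns a rational polynomial $p$ of degree at most $D$ with $|p-Y|\le\tau$ on $I$. The length of $p$ is polynomial in $D$, $\log B$ and the lengths of $I$ and $\tau$.
\end{lemma}
\begin{proof}
Rescale $I$ to $[0,1]$ and take $4D^2+1$ equally spaced points. By Markov's inequality $\sup|p'|\le2D^2\sup|p|$, the supremum of a polynomial of degree at most $D$ is at most $4/3$ times its largest absolute value at these points.

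Using linear programming, look for a polynomial within $\tau/4$ of $Y$ at these points. Round its coefficients on a dyadic scale of order $\tau/D$, so that it changes by at most $\tau/12$. Then check exactly whether the result $p$ satisfies $|p-Y|\le\tau$ on $I$. The test fails if the program is infeasible or the check is negative.

If $p^*$ is within $\tau/4$ of $Y$ on $I$, then the program is feasible and its solution is within $2\tau/3$ of $p^*$ on $I$. Hence $|p-Y|\le\tau/12+2\tau/3+\tau/4=\tau$. The bound on the length holds because a polynomial of degree $D$ bounded by $B+\tau$ on $[0,1]$ has coefficients at most $2^{O(D)}(B+\tau)$.
\end{proof}

The next result is the central step. The functions $W$ and $G$ in item c) are not known to the algorithm.

\begin{proposition}\label{env}
In time polynomial in $K$, $D$, $\log(B/\eta)$ and the length of $Y$, one can compute a rational piecewise polynomial $\mathcal EY$ such that:
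\begin{enumerate}
\item[a)] the length of $\mathcal EY$ is bounded by a polynomial in $K$, $D$ and $\log(B/\eta)$ alone;
\item[b)] $\mathcal EY\ge Y$;
\item[c)] $\mathcal EY\le W+17\eta$ whenever $W$ is a continuous real piecewise polynomial of degree at most $D$, with at most $K$ breakpoints, and $|W-G-Y|\le\eta$ for some nondecreasing function $G\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Use the grid of mesh $h=\eta/B$. We proceed from left to right, starting at $x=0$ with the tolerance $\tau=8\eta$.

From the current grid point $x$, apply the test to $[x,1]$. If it succeeds, this is the last piece. Otherwise note that the test succeeds on $[x,x+h]$, where $Y$ is within $\eta$ of a constant. Bisection then finds a grid point $x'>x$ such that the test succeeds on $[x,x']$ and fails on $[x,x'+h]$. The next piece is $[x,x')$, and we continue from $x'$. On each piece we put $\mathcal EY=p+\tau$, with $p$ the polynomial returned by the test. Thus
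\begin{equation}\label{sandwich}
Y\le\mathcal EY\le Y+2\tau .
\end{equation}
After each round of $2K+32$ pieces we double $\tau$.

As soon as $\tau\ge4B$, the test succeeds on $[x,1]$. So there are $O(1+\log(B/\eta))$ rounds, which gives a) and the running time. Item b) is part of (\ref{sandwich}).

Let $W$ and $G$ be as in c). In the first round, $\mathcal EY\le Y+16\eta\le W+17\eta$. Consider now a round with tolerance $\tau$ that is not the last one, and let $x_0<\cdots<x_{2K+32}$ be the endpoints of its pieces. The test failed on each of the $K+16$ intervals
\[
[x_{2s},x_{2s+1}+h],\qquad s=0,\ldots,K+15 .
\]
They have disjoint interiors and lie in $[0,x_{2K+32}]$. So $W$ is a polynomial on at least $16$ of them. On each of these, $G$ increases by more than $\tau/4$. Indeed, otherwise $W$ minus a suitable constant would be within $\tau/8+\eta\le\tau/4$ of $Y$, and the test would have succeeded. Since $G$ is nonnegative and nondecreasing, $G\ge4\tau$ on $[x_{2K+32},1]$. The following round has tolerance $2\tau$, so on its pieces (\ref{sandwich}) gives
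\[
\mathcal EY\le Y+4\tau\le Y+G\le W+\eta .
\]
This proves c).
\end{proof}

\section{Reduction to a Finite Linear Program}\label{LP}

We first treat a single weighted cost. Let $\Theta=\{\theta\in\RR^{n+1}:\theta\ge0,\ \sum_l\theta_l=1\}$.

\begin{proposition}\label{oracle}
Given $K$, a rational $\theta\in\Theta$ and a rational $\varepsilon\in(0,1)$, one can compute a feedback $v$ with rational switching points and a rational vector $\widehat z$ such that
\[
\theta\cdot\cD(v)\le\min_{z\in\cR_K}\theta\cdot z+\varepsilon,\qquad\max_l|\widehat z_l-\cD_l(v)|\le\varepsilon .
\]
The time is polynomial in $K$, $\Lambda$ and the lengths of the data, $\theta$ and $\varepsilon$.
\end{proposition}
\begin{proof}
Let $R\ge1$ be an integer of polynomial length that bounds all $|f_l|/\gamma$ and $|r_l|$. In this proof the constant implied by $O(\cdot)$ is at most $R$ times a fixed polynomial in $\Lambda$. Let $\eta\le1/(24\Lambda^2)$ be a power of two, small enough for the terms $O(\eta)$ below to be at most $\varepsilon$. It can be taken with $\log(1/\eta)$ polynomially bounded.

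\medskip\noindent\emph{Step 1: operators that preserve piecewise polynomials.}
Choose Taylor polynomials $e_\pm$ with $|e_\pm(x)e^{\mp\Lambda x}-1|\le\eta$ on $[0,1]$. They are positive there, and degree linear in $\Lambda+\log(1/\eta)$ suffices. Define
\[
S^uV(i,x)=b_i^{u(i,0)}V+\int_0^xe_+(y)\,g_i^{u(i,y)}V(y)\,dy,\qquad\widetilde T^uV=e_-\,S^uV ,
\]
and define $S$ and $\widetilde T$ in the same way with minima over actions. These operators are monotone. They arise from $T^u$ and $T$ by changing the weights by a relative amount of at most $3\eta$. Hence
\begin{equation}\label{close}
\|\widetilde T^uV-T^uV\|=O(\eta)\quad\text{whenever }\|V\|=O(1).
\end{equation}
By Lemma \ref{contr}, the linear part of $\widetilde T^u$ maps $w$ below $w-1/(8\Lambda^2)$. So $\widetilde T^u$ and $\widetilde T$ are contractions of modulus $\beta=1-1/(12\Lambda^2)$. Since $|\widetilde T^u0|\le2R$, the function $P^0=16\Lambda^2Rw$ satisfies
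\begin{equation}\label{super}
\widetilde TP^0\le\widetilde T^uP^0\le P^0,\qquad\widetilde T(-P^0)\ge-P^0 .
\end{equation}

Let $k_*$ be the least integer with $\beta^{k_*}\le\eta$. For a feedback $u$ with at most $K$ switching points, define
\[
W^0=P^0,\qquad W^{k+1}=e_-\,(S^uW^k+17\eta).
\]
These functions serve only in the analysis. From (\ref{close}), (\ref{super}) and the contraction property,
\begin{equation}\label{Wk}
W^k\le P^0+O(\eta)\le2P^0,\qquad\|W^{k_*}-V^u\|=O(\eta).
\end{equation}
Let $\Sigma\subset(0,1)$ be the set of switching points of $u$. By induction, each component of $S^uW^k$ is a continuous piecewise polynomial with breakpoints in $\bigcup_{j\le k}\psi^{-j}(\Sigma)$. For $k<k_*$ there are at most $k_*K$ of these. Each step raises the degree by at most $m+2+\deg e_++\deg e_-$. So all these degrees are at most a polynomially bounded integer $D$ that does not depend on $u$.

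\medskip\noindent\emph{Step 2: the iteration.}
Take a power of two $B=O(3^\Lambda)$ that bounds $S^vP$ and its Lipschitz constant for all feedbacks $v$ and all $|P|\le2P^0$. Let $\mathcal E$ be the procedure of Proposition \ref{env} with the parameters $k_*K$, $D$, $\eta$, $B$, applied to each mode separately.

Suppose that a rational piecewise polynomial $P^k$ with $|P^k|\le2P^0$ has been computed. Choose the best boundary actions for it, and apply Lemma \ref{select} to the functions $e_+g_i^aP^k$, $a\in\UU$. This yields a feedback $v_k$ such that $Y^k=S^{v_k}P^k$ is a rational piecewise polynomial with
\begin{equation}\label{Yk}
SP^k\le Y^k\le SP^k+\eta .
\end{equation}
Put $P^{k+1}=e_-\,\mathcal EY^k$. By item b) of Proposition \ref{env},
\begin{equation}\label{up}
P^{k+1}\ge\widetilde TP^k .
\end{equation}

\medskip\noindent\emph{Step 3: comparison with every competitor.}
We claim that $-P^0\le P^k\le W^k$ for all $k\le k_*$ and every $u$ with at most $K$ switching points. By (\ref{Wk}), this includes the bound $|P^k|\le2P^0$ that Step 2 requires. The claim is clear for $k=0$. Assume it for some $k<k_*$. The lower bound for $P^{k+1}$ follows from (\ref{super}) and (\ref{up}). For the upper bound, consider the gap
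\begin{align*}
G_i(x)&=S^uW^k(i,x)-SP^k(i,x)\\
&=\Big[b_i^{u(i,0)}W^k-\min_ab_i^aP^k\Big]+\int_0^xe_+(y)\Big[g_i^{u(i,y)}W^k(y)-\min_ag_i^aP^k(y)\Big]dy .
\end{align*}
Both brackets are nonnegative because $W^k\ge P^k$. So $G_i$ is nonnegative and nondecreasing. By (\ref{Yk}) we have $|S^uW^k-G-Y^k|\le\eta$. Item c) of Proposition \ref{env} gives $\mathcal EY^k\le S^uW^k+17\eta$, that is, $P^{k+1}\le W^{k+1}$.

By item a) of the same proposition, the lengths of the $P^k$ have a common polynomial bound. So $P^1,\ldots,P^{k_*}$ are computed in polynomial time.

\medskip\noindent\emph{Step 4: the feedback.}
Let $P_*=\min_{0\le k\le k_*}P^k$. Monotonicity, (\ref{super}) and (\ref{up}) give $\widetilde TP_*\le P_*$. Use Lemma \ref{select} to compute a rational piecewise polynomial $P$ with $P_*\le P\le P_*+\eta$. Then, as in Step 2, compute a feedback $v$ with $S^vP\le SP+\eta$. By (\ref{close}),
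\[
T^vP\le\widetilde TP+O(\eta)\le\widetilde TP_*+O(\eta)\le P+O(\eta).
\]
Since $T^v$ is a monotone contraction, $V^v\le P+O(\eta)$. Together with Step 3 and (\ref{Wk}), this shows that
\[
V^v\le W^{k_*}+O(\eta)\le V^u+O(\eta)
\]
for every $u$ with at most $K$ switching points. Integrating against $\nu$ and using Lemma \ref{dynkin} proves the first inequality of the proposition.

\medskip\noindent\emph{Step 5: the costs of $v$.}
For each $l$, replace $\theta$ by the $l$-th unit vector and compute $\widehat z_l=\nu\big((\widetilde T^v)^{k_*}0\big)$ exactly. It differs from $\cD_l(v)$ by $O(\eta)$. As in Step 1, the degrees and the numbers of breakpoints are polynomially bounded, and here the breakpoints are rationals of polynomial length. Each step acts on the coefficients by a rational affine map whose entries have polynomial length and a common denominator of polynomial length. So the length of the coefficients grows only by a polynomial amount per step.
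\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, there is a deterministic algorithm with the following property. Given the data, an integer $K\ge0$ and $\varepsilon\in(0,1)$, it either reports correctly that $\cJ_K=+\infty$, or returns a mixture $U$ of at most $n+1$ feedbacks, with rational weights and switching points, such that
\[
\cD_0(U)\le\cJ_K+\varepsilon,\qquad\cD_l(U)\le d_l+\varepsilon\quad(l=1,\ldots,n).
\]
Its running time is polynomial in the length of the data, $\Lambda$, $K$ and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
For $n=0$ this is Proposition \ref{oracle}, so let $n\ge1$. Let $\varepsilon'$ be the largest power of two not exceeding $\varepsilon/6$. Dropping $\theta_0$ identifies $\Theta$ with a simplex of volume $1/n!$ in the unit ball of $\RR^n$.

We use the ellipsoid method in the following form \cite[Section 3.2]{GLS}. Given $\delta>0$, it proposes successive rational points, whose number and lengths are polynomial in $n$ and $\log(1/\delta)$. If each point is answered by a rational half-space that does not contain it, then the part of the unit ball lying in all these half-spaces has volume less than $\delta$.

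Fix a trial value $d_0$ and write $d=(d_0,\ldots,d_n)$. Answer a point outside $\Theta$ by a violated inequality of $\Theta$. At the $s$-th point $\theta\in\Theta$, call Proposition \ref{oracle} with accuracy $\varepsilon'$, obtaining $v_s$ and $\widehat z^s$. If $d_0\ge\cJ_K$, the compact set $\cR_K$ contains a point $z\le d$, and therefore
\begin{equation}\label{check}
\theta\cdot(\widehat z^s-d)\le2\varepsilon' .
\end{equation}
So if (\ref{check}) fails, we abandon the trial, knowing that $d_0<\cJ_K$. If it holds, we answer with the inequality $\theta'\cdot(\widehat z^s-d)\ge3\varepsilon'$, which $\theta$ violates.

Suppose that the trial is not abandoned. Let $M\ge1$ be a bound of polynomial length, known in advance, for the coordinates of all $\widehat z^s-d$. Put $t=\varepsilon'/(2M)$ and run the method with $\delta=t^n/n!$. Then no $\theta^*\in\Theta$ satisfies $\theta^*\cdot(\widehat z^s-d)\ge4\varepsilon'$ for all $s$. Otherwise the set $(1-t)\theta^*+t\Theta$, which has volume $\delta$, would satisfy all the answers. By duality, the finite linear program
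\begin{equation}\label{finiteLP}
\min\ \zeta\quad\text{subject to}\quad\sum_s\rho_s\widehat z^s_l\le d_l+\zeta\ \ (l=0,\ldots,n),\quad\sum_s\rho_s=1,\quad\rho\ge0
\end{equation}
has value less than $4\varepsilon'$. An optimal vertex has at most $n+1$ positive weights. The mixture $U$ of the $v_s$ with these weights satisfies $\cD_l(U)\le d_l+5\varepsilon'$ for $l=0,\ldots,n$.

Finally let $M_0$ be a bound of polynomial length for $|\cD_0|$. If the trial $d_0=M_0$ is abandoned, then $\cJ_K=+\infty$. Otherwise bisect $[-M_0,M_0]$, keeping a lower end that is at most $\cJ_K$ and an upper end whose trial was completed. When the two ends are within $\varepsilon'$, return the mixture found for the upper end.
\end{proof}

\begin{remark}\rm
Suppose that a rational $\sigma>0$ is given such that some $z\in\cR_K$ has $z_l\le d_l-\sigma$ for $l=1,\ldots,n$. Then the constraints can be met exactly. By convexity, lowering all the limits by $t\sigma$, with $0<t\le1$, raises $\cJ_K$ by at most $2tM_0$. Take $M_0\ge1$ and $t=\varepsilon/(4M_0)$, and apply the theorem to the lowered limits with accuracy $\min(t\sigma,\varepsilon/2)$.
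\end{remark}

\begin{remark}\label{NP}\rm
Unless $\mathrm P=\mathrm{NP}$, one cannot require that the returned feedbacks have at most $K$ switching points, even for $K=n=0$ and $\Lambda=2$. Given a 3-CNF formula with $c$ clauses, take one mode per clause, one per variable, and a costless mode to which all forced jumps lead. Let $\alpha=\gamma=1$, and start in a uniformly chosen clause.

In a clause mode there is no cost, and the action selects a literal. At rate $1$ the process jumps to the mode of its variable, with density $2y$ if the literal is positive and $2(1-y)$ if it is negative. A variable mode has no spontaneous jumps. With $\varphi(x)=3x^2-2x$, its running cost is $-(\varphi+\varphi')$ under the action ``true'' and $\varphi+\varphi'$ under the other actions. If the action is constant, the cost-to-go is $-\varphi$ or $\varphi$ accordingly.

Now $\int_0^12y\varphi(y)\,dy=1/6$ and $\int_0^12(1-y)\varphi(y)\,dy=-1/6$. So a clause contributes $-(1-e^{-2})/(12c)$ if its selected literal is true, and the opposite amount if not. Thus $\cJ_0$, known within $1/(20c)$, decides satisfiability.
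\end{remark}

\section{Solvability over All Strategies}\label{solv}

We now compare $\cJ_K$ with $\cJ$. A strategy $U$ is called an \emph{$\varepsilon$-solution} if $\cD_0(U)\le\cJ+\varepsilon$ and $\cD_l(U)\le d_l+\varepsilon$ for $l=1,\ldots,n$. We speak of a \emph{counter model} if the data do not depend on $x$, $q^\psi=q^\pm=0$, and $q^0_{ij}=0$ unless $j=i+1$. The proof below uses the argument of Rolle type familiar from \cite{Khov}, and a count of sign changes in the spirit of \cite{Smillie}.

\begin{theorem}\label{poly}
Let Assumptions \ref{A1} and \ref{A2} hold, together with one of the following conditions.
\begin{enumerate}
\item[a)] $q^0=q^\psi=0$, and $q^+$ and $q^-$ are the same polynomials.
\item[b)] The model is a counter model in which $q^0_{i,i+1}$ and $\lambda$ do not depend on the action.
\item[c)] The model is a counter model in which $\gamma$ and $\sum_jq^1_{ij}$ depend neither on the mode nor on the action.
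\end{enumerate}
Then $\cR\subset\cR_K$, where $K=N(6m+1)|\UU|^3$ in case a) and $K=(|\UU|-1)N(N+1)/2$ in cases b) and c). If the problem is feasible, an $\varepsilon$-solution can be computed in time polynomial in the length of the data, $\Lambda$ and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
It suffices to show that, for every $\theta\in\RR^{n+1}$, the minima in (\ref{HJB}) are attained, except at finitely many interior points, by a feedback with at most $K$ switching points. By Lemma \ref{dynkin}, no hyperplane then strictly separates a point of $\cR$ from the closed convex set $\cR_K$. Hence $\cR\subset\cR_K$ and $\cJ_K\le\cJ$, and Theorem \ref{main} applies. Write $V=V^*$.

\medskip\noindent\emph{Case a).}
Here $\lambda QV(i,\cdot,a)$ is a polynomial of degree at most $m$. So in each mode (\ref{HJB}) is a scalar equation
\[
V_i'=H(x,V_i),\qquad H(x,y)=\min_a\big(p_a(x)-\kappa_a(x)y\big),
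\]
where $p_a$ and $\kappa_a$ are real polynomials of degree at most $m$. Fix two actions $a$ and $b$, and consider the sign of $F=(p_a-p_b)-(\kappa_a-\kappa_b)V_i$. If $\kappa_a=\kappa_b$, then $F$ is a polynomial of degree at most $m$. Otherwise put
\[
\varphi=\frac{p_a-p_b}{\kappa_a-\kappa_b},\qquad\chi_c=p_c-\kappa_c\varphi-\varphi'\quad(c\in\UU).
\]
Each $(\kappa_a-\kappa_b)^2\chi_c$ is a polynomial of degree at most $3m$. Cut $[0,1]$ at the roots of $\kappa_a-\kappa_b$ and of those of these polynomials that are not identically zero. This takes at most $m+3m|\UU|$ points.

On each remaining open interval, $\chi=\min_c\chi_c=H(x,\varphi)-\varphi'$ is either negative throughout or nonnegative throughout. Since $H$ is Lipschitz in $y$, we have $(V_i-\varphi)'=\chi-\omega\,(V_i-\varphi)$ with $\omega$ bounded and measurable. So $(V_i-\varphi)\exp\int\omega$ is monotone on that interval, and two more cuts make the sign of $F$ constant.

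In all cases $12m|\UU|+2$ points suffice for the pair $a,b$. Once this is done for all pairs, the order of the actions is constant on each interval. This uses at most $(6m+1)|\UU|^3$ points per mode.

\medskip\noindent\emph{Cases b) and c).}
Write $q_i=q^0_{i,i+1}$, with $q_N=0$. The quantity $c_i(a)=\theta\cdot f(i,a)+\sum_jq^1_{ij}(a)V_j(1)$ does not depend on $x$. In case b) let $\lambda_i$ be the jump rate in mode $i$, and put
\[
Z_i=q_iV_{i+1}-(\alpha+\lambda_i)V_i,\qquad H_i(z)=\min_a\frac{c_i(a)+z}{\gamma_i(a)}.
\]
Then $V_i'=H_i(Z_i)$, and hence
\[
Z_i'=q_iH_{i+1}(Z_{i+1})-(\alpha+\lambda_i)H_i(Z_i).
\]
In particular $Z_N$ solves an autonomous scalar equation, so it is monotone.

In case c) put $\kappa=(\alpha+\sum_jq^1_{ij})/\gamma$, $Z_N=0$, and
\[
Z_i=V_{i+1}-V_i\quad(i<N),\qquad H_i(z)=\min_a\frac{c_i(a)+q_i(a)z}{\gamma}.
\]
Then $V_i'=H_i(Z_i)-\kappa V_i$, and for $i<N$
\[
Z_i'=H_{i+1}(Z_{i+1})-H_i(Z_i)-\kappa Z_i .
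\]

In both cases $Z_N$ is monotone, and for $i<N$ we have $Z_i'=\Phi(Z_{i+1})-\Psi(Z_i)$, where $\Phi$ and $\Psi$ are Lipschitz and $\Phi$ is nondecreasing. So $Z_i'$ is Lipschitz, and almost everywhere
\[
Z_i''=(\Phi(Z_{i+1}))'-\omega Z_i'
\]
with $\omega$ bounded and measurable. Suppose that $[0,1]$ splits into $k$ intervals on which $Z_{i+1}$ is monotone. Then the continuous function $Z_i'\exp\int_0^x\omega$ is monotone on each of them, so it changes sign at most $k$ times. Hence $Z_i$ has at most $k+1$ intervals of monotonicity. By induction it has at most $N-i+1$.

The minimizing actions in mode $i$ are those that attain $H_i(Z_i(x))$. As $H_i$ is a minimum of $|\UU|$ affine functions, a minimizer can be chosen as a function of $z$ that changes at most $|\UU|-1$ times. This gives at most $(|\UU|-1)(N-i+1)$ switching points in mode $i$. Summing over $i$ completes the proof.
\end{proof}

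Outside these classes we give no bound on $K$. Its finiteness still has the following consequence.

\begin{theorem}\label{all}
Let Assumptions \ref{A1} and \ref{A2} hold, with $q^\psi=0$ or $\psi(x)=1-x$, and let the problem be feasible. Then there is $\varepsilon_0>0$, depending on the instance, such that for $\varepsilon<\varepsilon_0$ the algorithm of Theorem \ref{main}, run with $K=\lceil\log(1/\varepsilon)\rceil$, returns an $\varepsilon$-solution. Its running time is polynomial in the length of the data, $\Lambda$ and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
By Proposition \ref{finite} in the Appendix, $\cJ$ is attained by a finite mixture of feedbacks. Hence $\cJ_K\le\cJ$ for all large $K$.
\end{proof}

The algorithm does not compute $\varepsilon_0$, and it does not certify that a given $K$ is large enough.

\section{Examples}\label{ex}

\subsection{Finitely many post-jump locations}

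Consider a PDMP in $\RR^p$, with an uncontrolled flow $\phi$ and finitely many actions, which starts in and always jumps to a set $\{z_1,\ldots,z_N\}$. Suppose that the flow from $z_i$ reaches the boundary at a rational time $t_i$. Suppose also that, along $t\mapsto\phi(z_i,t)$, the running costs and the rates of the jumps to each $z_j$ are rational polynomials, and that the remaining data are rational. Represent $\phi(z_i,t)$ by $(i,1-t/t_i)$. This gives case a) of Theorem \ref{poly}, whatever the dimension $p$.

In \cite[Section 7.1]{CD} the control functions that index the finite LP are given in advance. Here the algorithm generates the columns of (\ref{finiteLP}) itself, and the result is an $\varepsilon$-solution among all history-dependent strategies.

\subsection{Capacity expansion}

Let the mode be the level of demand, capped at $N$, and let $x$ be the fraction of the current project that remains to be built. Demand rises by one at a given rate, and the completion of a project lowers it and starts the next project. At any time the controller may choose among finitely many positive construction rates. The costs depend arbitrarily on the demand and the action, and any number of budget constraints is allowed.

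This is a version of the model of \cite{davis87} and \cite[Section 7.2]{CD}. Its post-jump locations form a continuum, so the finite LP of \cite{CD} does not apply. It falls under case b) of Theorem \ref{poly}. Those two papers also allow unbounded demand and the construction rate zero, which our result does not cover: $\Lambda$ grows like the inverse of the smallest rate.

If instead the speed is fixed and the arrival rate is controlled, we are in case c). This includes pricing and admission control for a finite $M/D/1$ queue in which the elapsed service time is observed.

\subsection{Finite-horizon continuous-time MDPs}

Take a finite continuous-time MDP with rational rates, total jump rate at most $\bar q$, and rational horizon $t_0$. Suppose that we wish to maximize the probability of reaching an absorbing target by time $t_0$. Let $x$ be the fraction of the horizon that remains, let $\gamma=\alpha=1/t_0$, and use only the rates $q^0$. At the boundary, charge $1$ if the target has not been reached and jump to a costless mode. The discounted cost is then $e^{-1}$ times the probability of failure.

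Theorem \ref{main} yields a strategy whose success probability is at least that of every feedback with $K$ switching points, minus $\varepsilon$. The time is polynomial in the length of the data, $\bar qt_0$, $K$ and $\log(1/\varepsilon)$. This gives a guarantee for the situation of rare switches discussed in \cite{FRSZ}.

\appendix
\section{Appendix: Finitely Many Switches}

The first lemma adapts the argument of Miller \cite{Miller}; see also \cite{Pliska}. The passage to constraints by successive optimization is in the spirit of \cite{FS}.

\begin{lemma}\label{analytic}
Let $\xi$ solve a finite system $\xi'=\Phi(x,\xi)$ on a compact interval. Suppose that each component of $\Phi$ is plus or minus a minimum of finitely many functions that are affine in $\xi$, with coefficients polynomial in $x$. Then the interval splits into finitely many closed intervals on each of which $\xi$ agrees with an entire function.
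\end{lemma}
\begin{proof}
Fix $x_0$, and order formal power series in $h=x-x_0$ by the sign of the first nonzero coefficient. Modulo $h^k$, the minimum of finitely many series depends only on these series modulo $h^k$. So the system, with initial value $\xi(x_0)$, determines a formal solution coefficient by coefficient.

In each component keep one function that attains the formal minimum. The resulting linear system has an entire solution, whose Taylor series is that formal solution. Along it, each discarded function minus the kept one is analytic, and it either vanishes identically or has a positive leading coefficient. Hence this entire function solves the original system for small $h\ge0$, and it equals $\xi$ there by uniqueness. The same argument works with $h=x_0-x$. Compactness completes the proof.
\end{proof}

\begin{proposition}\label{finite}
If $q^\psi=0$ or $\psi(x)=1-x$, then $\cR$ is compact, and each of its points is the cost vector of a finite mixture of feedbacks.
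\end{proposition}
\begin{proof}
The closure $\overline\cR$ is compact and convex, so it is the convex hull of its extreme points. It suffices to show that each extreme point $z$ equals $\cD(u)$ for some feedback $u$. Taking successive supporting hyperplanes gives a basis $\theta^0,\ldots,\theta^n$ such that $z$ minimizes $(\theta^0\cdot z,\ldots,\theta^n\cdot z)$ lexicographically over $\overline\cR$. Choose strategies $U_k$ with $\cD(U_k)\to z$.

We construct nonempty sets $\UU^j(i,x)\subset\UU$ for $j=0,\ldots,n+1$, piecewise constant in $x$ and with $\UU^0=\UU$, such that:
\begin{enumerate}
\item[(i)] $\mu^{U_k}\{(i,x,a):a\notin\UU^j(i,x)\}\to0$ as $k\to\infty$;
\item[(ii)] every feedback $u$ with values in $\UU^j$ satisfies $\theta^l\cdot\cD(u)=\theta^l\cdot z$ for $l<j$.
\end{enumerate}
Property (ii) for $j=n+1$ is the required conclusion.

Given $\UU^j$, let $V$ be the fixed point of $T$ for $\theta=\theta^j$, with the minima restricted to $\UU^j$. It exists by the proof of Lemma \ref{contr}. Form the vector $\xi(x)$ of the functions $V_i(x)$ and $\int_0^xy^sV_i(y)\,dy$ for $s\le m$, together with the same functions evaluated at $1-x$. On each interval where the action sets at $x$ and at $1-x$ are constant, $\xi$ solves a system as in Lemma \ref{analytic}. So there is a finite partition on whose pieces every $A_V(i,\cdot,a)$ agrees with an entire function.

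On each piece, and at each boundary point, let $\UU^{j+1}$ consist of the actions of $\UU^j$ for which $A_V$ vanishes identically there. This set is not empty, because $\min_{a\in\UU^j}A_V=0$. At the finitely many interior endpoints, which no $\mu^U$ charges, put $\UU^{j+1}=\UU^j$.

Let $u$ be a feedback with values in $\UU^{j+1}$. By (\ref{dyn}), $\theta^j\cdot\cD(u)=\nu(V)$. By (ii) and the lexicographic minimality of $z$, we get $\nu(V)\ge\theta^j\cdot z$. On the other hand,
\[
\theta^j\cdot\cD(U_k)=\nu(V)+\int A_V\,d\mu^{U_k}.
\]
The function $A_V$ is bounded, so by (i) the part of this integral outside $\UU^j$ tends to zero. The part over $\UU^j$ is nonnegative. Therefore $\nu(V)=\theta^j\cdot z$, which is (ii) for $j+1$, and the part over $\UU^j$ tends to zero as well.

On $\UU^j\setminus\UU^{j+1}$, the function $A_V$ is positive on the boundary and at all but finitely many interior points. The interior parts of the $\mu^{U_k}$ have uniformly bounded densities. So the part of this set where $A_V<\delta$ has measure tending to zero with $\delta$, uniformly in $k$. For fixed $\delta$, the part where $A_V\ge\delta$ has measure tending to zero as $k\to\infty$. This proves (i) for $j+1$.
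\end{proof}

\end{document}
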